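# Submodular Maximization with an Exact Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing exactly $k$ out of $n$ elements so as to maximize a non-negative, non-monotone submodular function. For down-closed constraints, the optimal approximation ratio was recently identified as a constant $\chi\in[0.4641,0.4705]$. An exact cardinality constraint is not down-closed, and the guarantees available for it fall below $0.407$ for some values of $k/n$.

We give a $(\chi-\varepsilon)$-approximation for every $k$. Choosing exactly $k$ elements is therefore never harder than choosing an independent set of a matroid, and the worst-case ratio of the problem is determined up to $0.0064$. For $k=\Theta(n)$ the algorithm rests on a regularity lemma: one list of constantly many fractional points, computed in constantly many rounds, serves all cardinalities at once.

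We add two results, in which $c=k/n\le 1/2$. The ratio $4(1-c)/(3-2c)^2$ is achievable over the bases of every uniformly dense matroid. This beats continuous double greedy at every $c<1/2$. An algorithm that evaluates only sets of size $k$ cannot beat $2(1+c)(2-c)/9$, which tends to $4/9<\chi$ as $c\to0$. Infeasible queries are thus necessary for our main result.

## 1 Introduction

A function $f:2^{\mathcal N}\to\mathbb R$ is submodular if the marginal value of an element can only decrease as the set to which it is added grows. Cut functions are the standard non-monotone examples, and many cut problems prescribe the size of the solution. The common generalization of these problems is
$$\max\{f(S):|S|=k\},$$
where $f$ is non-negative, submodular and given by a value oracle.

Buchbinder, Feldman, Naor and Schwartz [4] studied this problem alongside its down-closed relative, $\max\{f(S):|S|\le k\}$. They obtained the optimal ratio $1/2$ for both when $k=n/2$. Their worst-case guarantees were $0.356$ for the exact variant and $1/e+0.004$ for the other. Feldman [8] raised the first of these to $1/e-o(1)$.

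The down-closed variant has since advanced much further, to $0.401$ [3], $4/9$ [2] and $2\sqrt3-3\approx0.4641$ [1]. Chen, Gao, Lin, Sun and Zhang [6] then found the optimal ratio $\chi$ for matroid independence constraints. These algorithms may return fewer than $k$ elements. Filling the gap with random elements costs a factor of $1-k/n$, which cancels much of the progress.

Some loss might seem unavoidable. With just *two* exact cardinality constraints, each asking for at most half of its part of the ground set, no efficient algorithm beats $1-e^{-1/2}\approx0.394$ [13]. We show that with one constraint the ratio $\chi$ survives in full.

### 1.1 Our Results

Throughout, $c=k/n$. Complementation lets us assume $c\le1/2$.

**Exactly $k$ elements.** Our main result holds at every density.

**Theorem 1.1.** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm that, given a non-negative submodular $f$ and any $0\le k\le n$, achieves an approximation of $\chi-\varepsilon$ for $\max\{f(S):|S|=k\}$.*

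Let $\alpha_=$ and $\alpha_\le$ be the optimal worst-case ratios of the two variants. Adding dummy elements shows that $\alpha_=\le\alpha_\le$, and Aggarwal and Lu [2] proved that $\alpha_\le\le\beta_*\approx0.47044$. Hence
$$2\sqrt3-3\ \le\ \chi\ \le\ \alpha_=\ \le\ \alpha_\le\ \le\ \beta_* .$$
The second inequality is new. We do not determine whether the three middle constants are equal.

The main case of Theorem 1.1 follows from a statement that does not mention $k$. Here $F$ is the multilinear extension of $f$, and $|x|$ is the sum of the coordinates of $x$.

**Theorem 1.2.** *For every $\varepsilon>0$ there are a constant $C$ and a polynomial-time algorithm that makes $O_\varepsilon(n^3\log n)$ queries in at most $C$ adaptive rounds and outputs at most $C$ points of $[0,1]^{\mathcal N}$. With probability at least $1-\varepsilon$, for every $O\subseteq\mathcal N$ one of these points satisfies*
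$$\big||x|-|O|\big|\le\varepsilon n\qquad\text{and}\qquad F(x)\ge\chi f(O)-\varepsilon\max_S f(S).$$

**Higher densities and several constraints.** A matroid of rank $k$ is *uniformly dense* if its base polytope contains $c\mathbf 1$. Examples are uniform matroids and partition matroids that take the same fraction of every part.

**Theorem 1.3.** *For every $\varepsilon>0$ there is a randomized algorithm, polynomial in $n$ and $1/\varepsilon$, that achieves an approximation of*
$$\frac{4(1-c)}{(3-2c)^2}-\varepsilon\ \ge\ \frac49-\varepsilon$$
*for maximizing a non-negative submodular function over the bases of a uniformly dense matroid with $c\le1/2$. If $c>1/2$, the same holds with $1-c$ in place of $c$.*

This ratio exceeds $\beta_*$, and hence $\chi$, once $c\ge0.18$. Table 1 compares the guarantees.

| $k/n$ | Guarantee of [4] | Best of [4] and padded [6] | This work |
|---|---|---|---|
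| $o(1)$ | $1/e$ | $\chi$ | $\chi$ |
| $0.084$ | $0.356$ | $<0.431$ | $\chi>0.464$ |
| $0.136$ | $0.406$ | $<0.407$ | $\chi>0.464$ |
| $1/4$ | $0.464$ | $0.464$ | $0.48$ |
| $1/2$ | $1/2$ | $1/2$ | $1/2$ |

Table 1: Ratios for $|S|=k$, ignoring arbitrarily small losses.

**Feasible queries.** Our algorithms evaluate $f$ on sets whose size is far from $k$. Some such queries are necessary.

**Theorem 1.4.** *For every rational $c\in(0,1/2]$ and every $\varepsilon>0$ there are $\zeta>0$ and infinitely many pairs $(n,k)$ with $|k/n-c|\le\varepsilon$ for which the following holds. An algorithm that queries only sets of size within $\zeta n$ of $k$ needs $e^{\Omega(n)}$ queries to achieve an approximation of $\frac29(1+c)(2-c)+\varepsilon$ for $\max\{f(S):|S|=k\}$.*

The bound is smaller than $\chi$ for $c\le0.09$. It covers, for example, any search that moves between sets of size $k$ by swaps.

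### 1.2 Techniques

**Bracketing.** The multilinear extension is concave along non-negative directions. It therefore suffices to find two good points $x^-\le x^+$ whose sizes lie on opposite sides of $k$. This idea is due to Feldman [8], who obtained the two points by coupling two runs of measured continuous greedy.

Running the algorithm of [6] on $f$ and on its complement gives two good points, but they need not be comparable. We instead look for a single *forecast* $p\in[0,1]^{\mathcal N}$ of the optimal set that has a good point below it and another above it. The two points are then comparable automatically.

**Calibration.** A forecast has this property, approximately, if its error is nearly orthogonal to finitely many gradients of $F$. We cannot check this condition without knowing the optimum. However, each violation yields an update that decreases a potential by a constant, and there are only constantly many possible violations. We try them all.

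This potential argument is the one behind weak regularity [10, 17] and multicalibration [11]. What makes it applicable is that all gradients of $F$ away from the boundary of the cube are dominated by one vector of bounded $\ell_1$-norm.

### 1.3 Related Work

For matroids with two disjoint bases, ratios of $1/6$ and $1/4$ were given by Lee et al. [12] and Vondrák [18]. The hardness bound $\beta_*$ followed earlier bounds in [13, 15, 9].

The definition of $\chi$, the test function in Lemma 3.3, and the strategy of repairing an almost balanced test come from [6]. We prove the robust form that we need.

The ratio in Theorem 1.3 is the one that Aggarwal and Lu [2] obtain for down-closed bodies containing $c\mathbf 1$. Lemma 4.1 extends their ordered-coordinate inequality, which is in the spirit of double greedy [5], from one point to a whole box.

Theorem 1.4 modifies the instance of Oveis Gharan and Vondrák [13]. It uses Qi's unequal block sizes [15] and Vondrák's smoothing [18]. For monotone objectives, restricting queries to bases is studied in [14].

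**Paper Organization:** Section 2 collects preliminaries. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorems 1.3 and 1.4.

## 2 Preliminaries

We identify a set with its characteristic vector. The multilinear extension $F(x)$ is the expected value of $f$ on a set containing each element $u$ independently with probability $x_u$. Let $M=\max_S f(S)$, and let $OPT$ be the optimal value under the constraint at hand. Arithmetic operations have unit cost.

By Hoeffding's inequality, $O(\gamma^{-2}\log(1/\pi))$ samples estimate $F(x)$ or $\partial_uF(x)$ within $\gamma M$, except with probability $\pi$. Pipage rounding turns a point $x$ of a matroid base polytope into a random base of expected value at least $F(x)$, also for non-monotone $f$ (see [18]).

**Reduction 1.** *We may assume that $1\le k\le n/2$.*

*Proof.* If $k>n/2$, pass to the submodular function $S\mapsto f(\mathcal N\setminus S)$ and to the dual matroid. The dual of a uniform or uniformly dense matroid is of the same kind and has rank $n-k$. The case $k=0$ is trivial. ∎

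Call a $C^2$ function on a unit cube *DR* if all entries of its Hessian are non-positive. The gradient of a DR function is coordinatewise non-increasing, and the function is concave on every segment with comparable endpoints. The property is preserved under affine substitutions with non-negative linear part. The function $F$ is DR.

**Lemma 2.1.** *Let $H$ be non-negative and DR, let $x,z$ be points of the cube, and let $y=(1-\rho)x+\rho z$ with $\rho\in[0,1]$. Then $H(y)\ge(1-\rho)^2H(x)$. If $x$ and $z$ are comparable, then $H(y)\ge(1-\rho)H(x)$.*

*Proof.* The second claim follows from concavity and non-negativity. For the first, put $x'=(1-\rho)x+\rho(x\wedge z)$. The point $z'=x'+(z-x)_+$ lies in the cube, and $y=(1-\rho)x'+\rho z'$. Apply the second claim twice. ∎

For any set $S$ we have $c\mathbf 1=(1-c)(c\mathbf 1_S)+c(c\mathbf 1_S+\mathbf 1_{\mathcal N\setminus S})$. The lemma therefore gives the bound $F(c\mathbf 1)\ge c(1-c)M$ of [7]. Rounding $c\mathbf 1$ shows that for every uniformly dense matroid,
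$$OPT\ge c(1-c)M\ge cM/2. \tag{2.1}$$

We next recall the constant $\chi$. Fix $d\ge1$ and a rational $q\in(0,1)^d$. For a function $J(y,z)$ of $y,z\in[0,1]^d$, write
$$D_iJ(w)=(1-q_i)\frac{\partial J}{\partial y_i}(w,w)-q_i\frac{\partial J}{\partial z_i}(w,w).$$
A *balanced test* is a polynomial $J$ with rational coefficients such that, throughout the cube, $J$ is strictly positive, all entries of its Hessian are strictly negative, and $D_iJ=0$ for every $i$. Then
$$\chi=\inf_{d,q,J}\ \frac{\max_{0\le w\le q}J(w,w)}{J(\mathbf 1,\mathbf 0)}. \tag{2.2}$$

Allowing real coefficients does not change the infimum. Balance is a homogeneous rational linear system in the coefficients, so its rational solutions are dense, and the other conditions are open.

**Theorem 2.2 (Chen et al. [6]).** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time $(\chi-\varepsilon)$-approximation for maximizing a non-negative submodular function subject to $|S|\le k$, or to any matroid independence constraint. For matroids, every fixed ratio above $\chi$ requires exponentially many queries.*

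Together with [1, 2], this gives $2\sqrt3-3\le\chi\le\beta_*$.

## 3 Core Algorithms

Fix an integer $d\ge9$, and set
$$\delta=\frac1{d+1},\qquad \sigma=\delta^2,\qquad q=(\delta,2\delta,\dots,d\delta).$$

### 3.1 Bracketing an Almost Balanced Function

For an integer $L$, let $W_L$ be the set of corners of the partition of $[\sigma,1-\sigma]^d$ into $L^d$ equal cubic cells.

**Lemma 3.1.** *There are $L$ and $\eta\in(0,\delta/2]$, depending only on $d$, with the following property. Let $J:[0,1]^{2d}\to[0,1]$ be a DR polynomial with $|D_iJ(w)|\le2\eta$ for all $i$ and all $w\in W_L$. Then there are points $w^-\le q\le w^+$ of $[0,1]^d$ such that every $w$ on the segment between them satisfies*
$$J(w,w)\ge\chi J(\mathbf 1,\mathbf 0)-6\delta .$$

*Proof.* We first find $w^-$. About $q$ we use only that it is rational and lies in $[\delta,1-\delta]^d$. Let $V=\max_{0\le w\le q}J(w,w)$.

*The imbalance is small on average.* On $[\sigma,1-\sigma]^d$, the functions $\partial_{y_i}J(w,w)$ and $\partial_{z_i}J(w,w)$ are non-increasing in $w$. They are at most $1/\sigma$ in absolute value, since $J$ takes values in $[0,1]$ and is concave in each variable.

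The oscillation of either function on a cell is its drop from the lowest corner to the highest. These drops telescope along each diagonal chain of cells, and there are at most $dL^{d-1}$ chains. Hence
$$I:=\max_i\int_{[\sigma,1-\sigma]^d}|D_iJ(w)|\,dw\ \le\ 2\eta+\frac{2d}{\sigma L}. \tag{3.1}$$

*Smoothing along the diagonal.* Let $s$ be a random vector with a fixed smooth density $\varrho$ supported in $[\sigma,3\sigma]^d$. Define
$$J_1(y,z)=\mathbb E\,J\big((1-4\sigma)y+s,\ (1-4\sigma)z+s\big).$$
This is a non-negative DR polynomial. By Lemma 2.1,
$$J_1(\mathbf 1,\mathbf 0)\ge(1-4\sigma)^2J(\mathbf 1,\mathbf 0)\ge J(\mathbf 1,\mathbf 0)-\delta. \tag{3.2}$$
If $w\le q$, then $w'=(1-4\sigma)w+s\le(1+3\delta)q$. Scaling $w'$ down by $1+3\delta$ and applying Lemma 2.1 gives $J(w',w')\le(1+3\delta)V$. Thus
$$J_1(w,w)\le V+3\delta\qquad\text{for all } 0\le w\le q. \tag{3.3}$$

The imbalance of $J_1$ is the polynomial
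$$r_i(w):=D_iJ_1(w)=(1-4\sigma)\int_{[\sigma,1-\sigma]^d}D_iJ(w')\,\varrho\big(w'-(1-4\sigma)w\big)\,dw'.$$
Derivatives in $w$ fall on $\varrho$. So $r_i$ and its derivatives of order at most two are $O_d(I)$ on the cube.

*Repairing the balance.* Let $m_i=q_iy_i+(1-q_i)z_i$, and define
$$R=\sum_i(y_i-z_i)\,r_i(m),\qquad Q=2-\Big(\frac1d\sum_im_i\Big)^2,\qquad J_2=J_1-R+\delta Q.$$
The operator $(1-q_i)\partial_{y_i}-q_i\partial_{z_i}$ annihilates every $m_j$. It maps $y_j-z_j$ to $1$ if $j=i$ and to $0$ otherwise. Therefore $D_iJ_2=0$.

We have $1\le Q\le2$, and every Hessian entry of $\delta Q$ is at most $-2\delta^3/d^2$. The function $R$ and its second derivatives are $O_d(I)$. By (3.1), we can choose $L$ and $\eta$ so that they are all at most $\delta^3/d^2$ in absolute value. Then $J_2$ is a balanced test with real coefficients, and $J_2\ge J_1$.

Since $R$ vanishes on the diagonal, (2.2), (3.2) and (3.3) give
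$$V+5\delta\ \ge\ \max_{0\le w\le q}J_2(w,w)\ \ge\ \chi J_2(\mathbf 1,\mathbf 0)\ \ge\ \chi J(\mathbf 1,\mathbf 0)-\delta .$$
Let $w^-$ be a point attaining $V$.

*The upper point.* Put $\bar J(y,z)=J(\mathbf 1-z,\mathbf 1-y)$ and $\bar q=\mathbf 1-q$. Then $\bar J$ is DR and $\bar J(\mathbf 1,\mathbf 0)=J(\mathbf 1,\mathbf 0)$. Its $i$-th imbalance at $w$, taken with respect to $\bar q$, equals $D_iJ(\mathbf 1-w)$.

The grid $W_L$ is invariant under $w\mapsto\mathbf 1-w$, so the argument above applies to $\bar J$. It yields a point $\bar w\le\mathbf 1-q$, and we take $w^+=\mathbf 1-\bar w$. Finally, $w\mapsto J(w,w)$ is concave on the segment from $w^-$ to $w^+$, because $w^-\le w^+$. ∎

### 3.2 The Calibration Algorithm

Fix $L$ and $\eta$ as in Lemma 3.1. The value $F(\frac12\mathbf 1)$ lies in $[M/4,M]$. We estimate it within $M/20$ and divide $f$ by five times the estimate, after which $1/6\le M\le1$. (If the estimate is $0$, we skip the division. An accurate estimate is $0$ only when $f\equiv0$, and then all value guarantees are trivial.)

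A *forecast* is a vector $p\in[0,1]^{\mathcal N}$. It assigns to each element $u$ a class $j(u)\in\{1,\dots,d\}$, chosen by any fixed rule so that
$$\big|q_{j(u)}-\delta-(1-2\delta)p_u\big|\le\delta/2. \tag{3.4}$$
For $w\in[0,1]^d$, let $x^{p,w}$ be the vector with coordinates $w_{j(u)}$.

Whenever the algorithm needs $\nabla F(x)$, it computes an estimate $\hat g(x)$ with error at most $\eta/n$ in each coordinate. We condition on all estimates being accurate. Define
$$G_u=|\hat g_u(\sigma\mathbf 1)|+|\hat g_u((1-\sigma)\mathbf 1)|+1/n,\qquad\Gamma=5/\sigma.$$

The set $\mathcal T(p)$ of *checks* of a forecast $p$ consists of:

- the two vectors $\pm\frac1n\mathbf 1$;
- for every $w\in W_L$ and every class $j$, the two vectors obtained from $\pm\hat g(x^{p,w})$ by zeroing the coordinates outside class $j$.

> **Algorithm 1: Calibrate$(f)$**
>
> 1. Let $P_0=\{\mathbf 0\}$ and $T=\lceil\Gamma^2/\eta^2\rceil$.
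> 2. For $i=1,\dots,T$, form $P_i$ as follows. For each $p\in P_{i-1}$ and each $g\in\mathcal T(p)$, include the vector with coordinates $p_u+\frac{\eta}{\Gamma}\cdot\frac{g_u}{G_u}$, truncated to $[0,1]$.
> 3. Return all points $x^{p,w}$ with $p\in P_0\cup\dots\cup P_{T-1}$ and $w\in\{0,\delta,2\delta,\dots,1\}^d$.

The numbers of rounds, gradient estimates and output points depend only on $d$. Each gradient estimate takes $O_d(n^3\log n)$ queries.

**Lemma 3.2.** *For every $o\in\{0,1\}^{\mathcal N}$ there is $p\in P_0\cup\dots\cup P_{T-1}$ such that $\langle g,o-p\rangle\le\eta$ for all $g\in\mathcal T(p)$.*

*Proof.* For $x\in[\sigma,1-\sigma]^{\mathcal N}$, the derivative $\partial_uF(x)$ lies between $\partial_uF((1-\sigma)\mathbf 1)$ and $\partial_uF(\sigma\mathbf 1)$. Since $2\eta\le1$, every check satisfies $|g_u|\le G_u$.

Let $U$ be the set of coordinates in which $\nabla F(x)$ is positive. Concavity gives
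$$\sigma\sum_{u\in U}\partial_uF(x)\le F(x)-F(x-\sigma\mathbf 1_U)\le1.$$
Moving upward in the remaining coordinates bounds the negative part in the same way. So $\|\nabla F(x)\|_1\le2/\sigma$, and $\sum_uG_u\le4/\sigma+2\eta+1\le\Gamma$.

Consider the potential $\Phi(p)=\sum_uG_u(p_u-o_u)^2$, which lies in $[0,\Gamma]$. Suppose that $\langle g,o-p\rangle>\eta$ for a check $g$, and let $p'$ be the corresponding update. Truncation does not increase $\Phi$, so
$$\Phi(p')\le\Phi(p)-\frac{2\eta}{\Gamma}\langle g,o-p\rangle+\frac{\eta^2}{\Gamma^2}\sum_u\frac{g_u^2}{G_u}<\Phi(p)-\frac{\eta^2}{\Gamma}.$$
This cannot happen $T$ times in a row. ∎

**Lemma 3.3.** *For every $O\subseteq\mathcal N$, Algorithm 1 returns a point $x$ with $\big||x|-|O|\big|\le3\delta n$ and $F(x)\ge\chi f(O)-12\delta$.*

*Proof.* Let $o=\mathbf 1_O$, and take $p$ from Lemma 3.2. The rounding error in (3.4) may be much larger than $\eta$, so we move it into the comparison point. Define
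$$o'_u=q_{j(u)}+(1-2\delta)(o_u-p_u).$$
By (3.4), $o'_u-(1-2\delta)o_u\in[0,2\delta]$. Hence $o'$ lies in the cube, and Lemma 2.1 gives $F(o')\ge f(O)-4\delta$.

Let $J(y,z)$ be the value of $F$ at the vector with coordinates
$$o'_u\,y_{j(u)}+(1-o'_u)\,z_{j(u)}.$$
This is a DR polynomial with values in $[0,1]$. It satisfies $J(\mathbf 1,\mathbf 0)=F(o')$ and $J(w,w)=F(x^{p,w})$. By the chain rule,
$$D_jJ(w)=\sum_{u:\,j(u)=j}(o'_u-q_j)\,\partial_uF(x^{p,w})=(1-2\delta)\sum_{u:\,j(u)=j}(o_u-p_u)\,\partial_uF(x^{p,w}).$$
For $w\in W_L$ this is at most $2\eta$ in absolute value. The check contributes at most $\eta$, and so does the estimation error.

Apply Lemma 3.1. Since $|x^{p,w^-}|\le|x^{p,q}|\le|x^{p,w^+}|$, some $w$ on the segment satisfies
$$|x^{p,w}|=|x^{p,q}|\qquad\text{and}\qquad F(x^{p,w})\ge\chi f(O)-10\delta.$$
By (3.4), $|q_{j(u)}-p_u|\le3\delta/2$. The checks $\pm\frac1n\mathbf 1$ give $\big||p|-|O|\big|\le\delta n/2$. So $|x^{p,w}|$ is within $2\delta n$ of $|O|$.

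Finally, replace each $w_j$ by a multiple of $\delta$ in $[(1-\delta)w_j,\ (1-\delta)w_j+\delta]$. This changes the size by at most $\delta n$. By Lemma 2.1, it decreases the value by at most $2\delta$. ∎

*Proof of Theorem 1.2.* Choose $d$ so that $\delta\le\varepsilon/72$. Take enough samples that all estimates are accurate with probability at least $1-\varepsilon$. Since $M\ge1/6$ after scaling, we have $12\delta\le\varepsilon M$, and Lemma 3.3 gives the claim. ∎

### 3.3 Choosing Exactly $k$ Elements

> **Algorithm 2: Exact Cardinality$(f,k,\varepsilon)$**
>
> 1. Let $\varepsilon'=\varepsilon^3/5$.
> 2. If $c<\varepsilon$, let $X=\{\mathbf 1_S\}$, where $S$ is the solution of Theorem 2.2 for $|S|\le k$. Otherwise, let $X$ be the list of Theorem 1.2 with accuracy $\varepsilon'$.
> 3. Move each $x\in X$ along a straight line toward $\mathbf 0$ or toward $\mathbf 1$ until $|x|=k$.
> 4. Estimate $F$ at these points within $\varepsilon'M$, and apply pipage rounding to the best one.

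*Proof of Theorem 1.1.* The output always has exactly $k$ elements. We may assume that $\varepsilon<1/4$.

Suppose that $c<\varepsilon$. Step 3 moves a fraction $(k-|S|)/(n-|S|)\le c$ of the way to $\mathbf 1$. By Lemma 2.1, the expected value of the output is at least $(1-\varepsilon)(\chi-\varepsilon)\,OPT$.

Suppose that $c\ge\varepsilon$, and consider the point that Theorem 1.2 provides for an optimal set. Step 3 moves it a fraction at most $\varepsilon'/c$ of the way, and so loses at most $\varepsilon'M/c$. Step 4 loses at most $2\varepsilon'M$. By (2.1), the selected point has value at least
$$\chi\,OPT-\Big(3+\frac1c\Big)\varepsilon'M\ \ge\ \Big(\chi-\frac{5\varepsilon'}{c^2}\Big)OPT\ \ge\ (\chi-\varepsilon)\,OPT.$$
With enough samples in Step 4, this holds with probability at least $1-\varepsilon$.

In both cases the ratio is at least $\chi-2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

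## 4 Extensions

### 4.1 Bases of Uniformly Dense Matroids

A segment need not meet a base polytope defined by several equations. We therefore replace the segment by a box. Put $A=1-c$ and $B=1/(4A)$. For $t\in[0,1]$ define
$$\ell(t)=\frac{t}{A+t},\qquad h(t)=\frac{B+t}{1+A+B}.$$
The inequality $\ell(t)\le h(t)$ is equivalent to $t(1-t)\le AB=1/4$, so it always holds. Also $h(t)<1$. We apply both functions to vectors coordinatewise.

**Lemma 4.1.** *Let $p\in[0,1]^{\mathcal N}$ and $\ell(p)\le x\le h(p)$. There is a vector $g$, depending only on $f$, $p$ and $x$, such that every $o\in\{0,1\}^{\mathcal N}$ satisfies*
$$F(o)\le(1+A+B)F(x)+\langle g,o-p\rangle .$$

*Proof.* Define
$$\mu_u=Ax_u-p_u(1-x_u),\qquad \beta_u=\frac{\mu_u+(1-p_u)x_u}{1-x_u}=\frac{(1+A)x_u-p_u}{1-x_u}.$$
The lower bound on $x$ gives $\mu_u\ge0$, and hence $\beta_u\ge0$. The upper bound gives $\beta_u\le B$. Number the elements so that $\beta_1\le\dots\le\beta_n$, and set $\beta_0=0$.

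Let $x^i$, $y^i$ and $o^i$ agree with $x$ in the first $i$ coordinates. In the other coordinates let them agree with $\mathbf 0$, $\mathbf 1$ and $o$, respectively. Put
$$a_i=\partial_iF(x^{i-1}),\qquad b_i=-\partial_iF(y^{i-1}),\qquad g_i=(1-x_i)a_i-x_ib_i .$$
Since $x^{i-1}\le o^{i-1}\le y^{i-1}$, we have $-b_i\le\partial_iF(o^{i-1})\le a_i$. By multilinearity,
$$\begin{aligned}
F(o^{i-1})-F(o^i)&\le o_i(1-x_i)a_i+(1-o_i)x_ib_i\\
&=p_i(1-x_i)a_i+(1-p_i)x_ib_i+(o_i-p_i)g_i\\
&\le Ax_ia_i+\beta_i(1-x_i)b_i+(o_i-p_i)g_i .
\end{aligned}$$
The last step adds the non-negative quantity $\mu_i(a_i+b_i)$.

Sum over $i$. The left side becomes $F(o)-F(x)$. On the right, $\sum_ix_ia_i=F(x)-F(\mathbf 0)\le F(x)$. Moreover, $(1-x_i)b_i=F(y^i)-F(y^{i-1})$, so summation by parts gives
$$\sum_i\beta_i(1-x_i)b_i=\beta_nF(x)-\sum_i(\beta_i-\beta_{i-1})F(y^{i-1})\le B\,F(x).\qquad∎$$

Let $\mathcal B$ be the base polytope of a uniformly dense matroid, and let $\mathcal P$ be its independent set polytope.

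**Lemma 4.2.** *For every $p\in\mathcal B$, one can efficiently find $x\in\mathcal B$ with $\ell(p)\le x\le h(p)$.*

*Proof.* The function $\ell$ is concave, with $\ell(c)=c$ and $\ell'(c)=1-c$. Hence $\ell(p)\le(1-c)p+c\cdot c\mathbf 1$. The right side lies in $\mathcal B$, so $\ell(p)\in\mathcal P$.

Let $\theta=1/(1+A+B)$. Then
$$h(p)=\theta p+\frac{1-\theta}{1+4A^2}\,\mathbf 1\ \ge\ \theta p+(1-\theta)\,c\mathbf 1,$$
because $4c(1-c)\le1$. Thus $h(p)$ dominates a point of $\mathcal B$.

Starting from $\ell(p)$, raise the coordinates one at a time as far as possible within $\{x\in\mathcal P:x\le h(p)\}$. Each step is a submodular minimization. All maximal vectors of this set have the same coordinate sum, since $\mathcal P$ is a polymatroid [16, Chapter 44]. That sum is $k$, so the final vector lies in $\mathcal B$. ∎

Let $\Lambda$ be the largest absolute marginal value of an element $u$ with respect to $\varnothing$ or $\mathcal N\setminus\{u\}$. It bounds all marginal values. By (2.1), $\Lambda\le M\le2n\cdot OPT$. If $\Lambda=0$, then $f$ is constant and any base is optimal.

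> **Algorithm 3: Guided Double Greedy$(f,\mathcal B,\varepsilon)$**
>
> 1. Let $p^{(1)}=c\mathbf 1$, $T=\lceil4n^4/\varepsilon^2\rceil$ and $\gamma=1/(\Lambda\sqrt T)$.
> 2. For $t=1,\dots,T$:
>    - Obtain $x^{(t)}$ from $p^{(t)}$ by Lemma 4.2.
>    - Form an unbiased estimate $\hat g^{(t)}$ of the vector $g$ of Lemma 4.1, sampling one marginal value for each $a_i$ and each $b_i$.
>    - Let $p^{(t+1)}$ be the Euclidean projection of $p^{(t)}+\gamma\hat g^{(t)}$ onto $\mathcal B$.
> 3. Apply pipage rounding to $x^{(t)}$ for a uniformly random $t$.

*Proof of Theorem 1.3.* Projection onto a matroid base polytope takes polynomial time. We follow the usual analysis of online gradient ascent [19]. Let $o$ be an optimal base. Every coordinate of $\hat g^{(t)}$ is at most $\Lambda$ in absolute value, so
$$\|p^{(t+1)}-o\|^2\le\|p^{(t)}-o\|^2-2\gamma\langle\hat g^{(t)},o-p^{(t)}\rangle+\gamma^2n\Lambda^2 .$$
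Summing over $t$ gives $\sum_t\langle\hat g^{(t)},o-p^{(t)}\rangle\le n\Lambda\sqrt T$. Taking expectations in Lemma 4.1, we obtain
$$(1+A+B)\cdot\frac1T\sum_t\mathbb E\,F(x^{(t)})\ \ge\ OPT-\frac{n\Lambda}{\sqrt T}\ \ge\ (1-\varepsilon)\,OPT.$$
Finally, $1/(1+A+B)=4A/(2A+1)^2=4(1-c)/(3-2c)^2$. ∎

The guarantee of continuous double greedy [4] equals $4A/(2A+1)^2$ at $A=\frac12\sqrt{(1-c)/c}$. For $c<1/2$ this value of $A$ exceeds $1-c$, and the expression decreases for $A\ge1/2$. So Theorem 1.3 is strictly better.

### 4.2 Hardness with Feasible Queries

If all queries have size close to $k$, a hard instance needs to be balanced only at that size. We exploit this freedom.

Use the notation of Section 2 with $d=2$ and $q=(1/2,c)$. Set
$$\kappa=\frac{1+c}3,\qquad \mu=\frac{\kappa}{1-\kappa}\le1,\qquad \theta=\frac{\kappa-c}{1-c}\in[0,1/3].$$
Let $\gamma:[0,1]\to[0,1]$ be smooth, concave and non-decreasing, with $\gamma(t)=\theta t/c$ on $[0,c]$. Define
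$$J=\mu\,(y_1+z_1-2y_1z_1)+(1-\mu)\Big[(1-y_1)\frac{\kappa z_2}{c}+(1-z_1)\big(1-(1-y_2)(1-\gamma(z_2))\big)\Big].$$
Let $Z$ be the segment of the cube on which $y_1=z_1$ and $y_2=z_2=c$.

**Lemma 4.3.** *The function $J$ is non-negative and DR, and $J(\mathbf 1,\mathbf 0)=1$. On $Z$ we have $D_1J=D_2J=0$ and $J\le\frac29(1+c)(2-c)$.*

*Proof.* The factors multiplying $1-y_1$ and $1-z_1$ are non-negative, non-decreasing DR functions of $(y_2,z_2)$. It follows that $J$ is non-negative and DR. The value at $(\mathbf 1,\mathbf 0)$ is immediate.

Consider the point of $Z$ with $y_1=z_1=s$. Both factors equal $\kappa$ there, so $D_1J=0$. Also,
$$(1-c)\,\partial_{y_2}J=(1-\mu)(1-s)(1-\kappa),\qquad c\,\partial_{z_2}J=(1-\mu)(1-s)(2\kappa-c).$$
These are equal by the choice of $\kappa$, so $D_2J=0$. Finally, the AM–GM inequality gives
$$J=2(1-s)\big(\mu s+(1-\mu)\kappa\big)\le\frac{(\mu+(1-\mu)\kappa)^2}{2\mu}=2\kappa(1-\kappa)=\tfrac29(1+c)(2-c).\qquad∎$$

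*Proof of Theorem 1.4.* Constants in this proof may depend on $c$. Let $m=\big(\frac{y_1+z_1}2,\ cy_2+(1-c)z_2\big)$ and $J_0(y,z)=J(m,m)$. The function $J_0$ is non-negative and DR.

*Smoothing.* By Lemma 4.3, the difference $E=J-J_0$ and its gradient vanish on $Z$. If $r$ denotes the distance to $Z$, then $E=O(r^2)$ and $\nabla E=O(r)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\lambda>0$, put $\varphi=\psi(\lambda\ln(1/r))$, with $\varphi=1$ on $Z$. Then $\nabla\varphi=O(\lambda/r)$ and $\nabla^2\varphi=O(\lambda/r^2)$. Define
$$J_*=(1-\varphi)J+\varphi J_0+\tfrac\varepsilon3\,Q,\qquad\text{where } Q=1-\big(\tfrac{m_1+m_2}2\big)^2.$$
Its Hessian is
$$(1-\varphi)\nabla^2J+\varphi\,\nabla^2J_0+O(\lambda)+\tfrac\varepsilon3\nabla^2Q.$$
Every entry of $\nabla^2Q$ is at most $-c^2/2$. So for small enough $\lambda$, the function $J_*$ is non-negative and DR, and $J_*(\mathbf 1,\mathbf 0)\ge1$. Within distance $\tau=e^{-2/\lambda}$ of $Z$, it equals the *reference function* $J_0+\frac\varepsilon3Q$, which depends only on $m$.

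*The instance.* Choose a small rational $\zeta\le\min\{\varepsilon,\tau/12\}$. Take blocks $\mathcal N_1$ and $\mathcal N_2$ of sizes $\zeta n$ and $(1-\zeta)n$. Mark a uniformly random half of $\mathcal N_1$ and a uniformly random $c$-fraction of $\mathcal N_2$. We use any $n$ for which these numbers are integers. Let $k$ be the number of marked elements, so that $|k/n-c|\le\varepsilon$.

Define $f(S)=J_*(y,z)$, where $y_i$ and $z_i$ are the fractions of the marked and of the unmarked elements of $\mathcal N_i$ that lie in $S$. This function is non-negative and submodular. The marked set is feasible and has value at least $1$. Note that $m_i=|S\cap\mathcal N_i|/|\mathcal N_i|$ does not depend on the marks.

*Indistinguishability.* Fix a set $S$ with $\big||S|-k\big|\le\zeta n$. Then $|m_2-c|\le3\zeta$. By Hoeffding's inequality for sampling without replacement, all $y_i$ and $z_i$ are within $\tau/4$ of $m_i$, except with probability $e^{-\Omega(n)}$. In that case $r\le\tau$, and $f(S)$ equals the reference value.

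Fix the random bits of the algorithm and run it on the reference function. Its queries and its output do not depend on the marks. If it makes $e^{o(n)}$ queries, a union bound shows that with probability $1-o(1)$ the function $f$ agrees with the reference function on all these sets. The run on $f$ is then identical.

By Lemma 4.3, the output of this run has value at most $\frac29(1+c)(2-c)+O(\zeta)+\varepsilon/3$. Since $f$ is bounded by a constant, the remaining runs contribute $o(1)$ to the expectation. Taking $\zeta$ small enough completes the proof. ∎
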